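# Fixed-order PCF: determining the law of a time series via unitary matrices of half its length

Claude

*Autonomous unpublished manuscript*

## Abstract

The path characteristic function (PCF) of a random path is its expected development in the unitary groups $U(m)$. It is known to determine the law when all orders $m$ are used, whereas a discriminator built on it uses a single order. We study how large that order must be for time series with $N$ increments, in any dimension. Order $\lfloor N/2\rfloor+5$ determines every law, with no integrability assumption. Order $\lfloor N/2\rfloor+1$ determines all joint moments, hence every bounded, Gaussian or otherwise moment-determinate law. The latter value is optimal: on a uniform grid, order $\lfloor N/2\rfloor$ fails to separate two finitely supported laws. At the sufficient orders, one PCF distance metrises convergence in law without any compactness assumption.

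## 1 Introduction

A discriminator for time series should vanish only when the real and generated laws agree. Lou, Li and Ni [8] based such a discriminator on the PCF. Their characteristicity theorem [8, Theorem 3.2] states that the PCFs of all orders together determine the law of a time-augmented path of bounded variation. Any two distinct laws are therefore separated at some order, which depends on the pair [8, Lemma 3.4]. They also show that an infinite series of PCF distances (PCFD), running through all orders, metrises convergence in law on a compact set of paths [8, Theorem 3.8].

In training, the order is fixed in advance, and these theorems do not say whether the resulting loss is a metric. For general paths no fixed order suffices, as we show below. For time series on a given grid, the order required is about half the length. The contributions of this paper are:

- characteristicity at order $\lfloor N/2\rfloor+5$ for all laws, in every dimension and on every grid with $N$ intervals;
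- the exact threshold $\lfloor N/2\rfloor+1$ for moment-determinate laws on uniform grids; and
- a continuity theorem for a single PCFD, with no compactness or tightness hypothesis.

**Related work.** The characteristic function on path space is due to Chevyrev and Lyons [4], whose proof uses polynomial identities of matrix algebras. They detect level $k$ of the signature with matrices whose size grows with $k$ [4, Theorem 4.8]. Li, Lyu, Ni and Tao [6] showed that sparse subspaces of $\mathfrak{so}(m)$ suffice, again with $m$ unbounded. This is also the form of the theorem used in the recent study of PCF derivatives by Liu, Lyu and Ni [7]. Other developments concern filtrations [10], the limit $m\to\infty$ [3], and block-diagonal linear controlled differential equations whose block size tends to infinity [11]. None of these results gives one order valid for all laws of time series of a given length.

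Several classical devices enter our proofs. The lower bound is a direct application of the Amitsur–Levitzki identity [1]. Reading iterated integrals from bidiagonal matrices is standard, and yields the elementary bound $m=N$. To halve it, we use the Schrieffer–Wolff transformation [9], the realisation of rational matrix functions as Schur complements, and Fischer's inner product on polynomials [5].

## 2 Preliminaries

### 2.1 Time series as paths

Fix $d\ge1$ and a grid $\pi=\{0=t_0<\dots<t_N=T\}$, and put $\delta_j=t_j-t_{j-1}$. Let $\mathcal X_\pi$ be the set of paths $t\mapsto(t,\mathbf x(t))$, where $\mathbf x:[0,T]\to\mathbb R^d$ is continuous, starts at $0$ and is linear between grid points. This is the embedding used in [8].

We identify such a path with its velocities $\mathbf v=(v_1,\dots,v_N)\in(\mathbb R^d)^N$, and write $v(s)=v_j$ for $s\in[t_{j-1},t_j)$. A law is *moment-determinate* if all its moments are finite and no other law has the same moments. A finite exponential moment is sufficient.

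### 2.2 Unitary feature and PCF

For any function $A:\mathbb R^d\to\mathbb C^{m\times m}$, set
$$\mathcal U_A(\mathbf v)=e^{\delta_1A(v_1)}\cdots e^{\delta_NA(v_N)}.$$
More generally, $\mathcal U_A^{s,t}$ solves $\partial_t\,\mathcal U_A^{s,t}=\mathcal U_A^{s,t}A(v(t))$ with $\mathcal U_A^{s,s}=I$. We call $A$ a *pencil* of size $m$ if it is affine.

A linear map $M:\mathbb R^{d+1}\to\mathfrak u(m)$ corresponds to the anti-Hermitian pencil $A(v)=M(1,v)$, and $\mathcal U_A$ is then the unitary feature of the path.

**Definition 2.1** ([8]). The PCF of order $m$ of an $\mathcal X_\pi$-valued random variable $\mathbf X$ is $\mathbf\Phi^{(m)}_{\mathbf X}(A)=\mathbb E[\mathcal U_A(\mathbf X)]$, for $A\in\mathfrak u(m)^{d+1}$. For a probability measure $\mathcal M$ on $\mathfrak u(m)^{d+1}$,
$$\mathrm{PCFD}^2_{\mathcal M}(\mathbf X,\mathbf Y)=\int\big\|\mathbf\Phi^{(m)}_{\mathbf X}(A)-\mathbf\Phi^{(m)}_{\mathbf Y}(A)\big\|_{\rm HS}^2\,d\mathcal M(A).$$

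Padding with zeros shows that the PCF of order $m$ determines those of lower order.

## 3 Path characteristic function of a fixed order

All random variables in this section are $\mathcal X_\pi$-valued.

### 3.1 Characteristicity

The first theorem makes no assumption on the laws. Its proof is in Appendix C.

**Theorem 3.1** (Characteristicity at a fixed order). *Let $m\ge\min\{N,\lfloor N/2\rfloor+5\}$. Then $\mathbf X\overset d=\mathbf Y$ if and only if $\mathbf\Phi^{(m)}_{\mathbf X}=\mathbf\Phi^{(m)}_{\mathbf Y}$.*

A condition on just one of the two laws lowers the order. The proof is in Appendix B.

**Theorem 3.2** (Optimal order). *Let $m\ge\lfloor N/2\rfloor+1$ and $\mathbf\Phi^{(m)}_{\mathbf X}=\mathbf\Phi^{(m)}_{\mathbf Y}$. If $\mathbf X$ has finite moments of order $k$, then so does $\mathbf Y$, and their joint moments up to order $k$ agree. In particular, if the law of $\mathbf X$ is moment-determinate, then $\mathbf X\overset d=\mathbf Y$.*

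No smaller order will do.

**Proposition 3.3** (Lower bound). *Let the grid be uniform and $m\le\lfloor N/2\rfloor$. There are $\mathbf X,\mathbf Y$ with finite, disjoint supports and $\mathbf\Phi^{(m)}_{\mathbf X}=\mathbf\Phi^{(m)}_{\mathbf Y}$.*

Taking $N=2m$ shows that no fixed order is characteristic on all paths of bounded variation. Some restriction on the paths is thus unavoidable in Theorem 3.1.

### 3.2 A distance of a single order

**Theorem 3.4** (Convergence in law). *Let $m\ge2$, and let $\mathcal M$ have an almost everywhere positive density on $\mathfrak u(m)^{d+1}$. Assume either that $m\ge\min\{N,\lfloor N/2\rfloor+5\}$, or that $m\ge\lfloor N/2\rfloor+1$ and the law of $\mathbf X$ is moment-determinate. Then, for every sequence $\mathbf X_n$,*
$$\mathrm{PCFD}_{\mathcal M}(\mathbf X_n,\mathbf X)\to0\iff\mathbf X_n\overset d\to\mathbf X .$$

The proof is in Appendix D. Its main step shows that convergence of the PCFD forces tightness.

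## 4 Consequences for PCF-GAN

Suppose the data are bounded and $m=\lfloor N/2\rfloor+1\ge2$. By Theorem 3.4, the population PCFD with Gaussian $\mathcal M$ tends to zero exactly when the generated laws converge to the data law. No condition on the generator is needed. The same holds for arbitrary data if $\tanh$ is first applied to each coordinate of each observation, since $\tanh$ is a homeomorphism onto a bounded open interval.

The experiments in [8] use $m=10$. This order identifies every bounded law with at most 19 increments. From 20 equally spaced increments onwards, there are distinct bounded laws that no choice of $\mathcal M$ separates. This obstruction concerns the PCFD applied directly to the data, and a learned embedding may avoid it.

## 5 Conclusion

**Conclusion.** On a uniform grid, the least order that is characteristic for time series with $N$ increments is $N/2+O(1)$, uniformly in the dimension. For moment-determinate laws it is exactly $\lfloor N/2\rfloor+1$.

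**Limitation and future work.** For unrestricted laws, our upper and lower bounds differ by up to four, and we do not know whether $\lfloor N/2\rfloor+1$ always suffices. The theorems concern the population PCFD. They give no rates for its empirical version.

---

Appendix A contains elementary tools and the lower bound. Appendices B, C and D prove Theorems 3.2, 3.1 and 3.4 respectively.

## A Preliminaries

### A.1 Null functionals

A *jet* is a functional $\Lambda(f)=(P(\partial)f)(0)$ on power series in $\mathbf v$, where $P$ is a complex polynomial. A jet or finite signed measure is *$m$-null* if it annihilates all entries of $\mathcal U_A$, for every anti-Hermitian pencil $A$ of size $m$.

An entire function on $\mathbb C^{m\times m}$ that vanishes on $\mathfrak u(m)$ is zero. Hence an $m$-null jet annihilates $\mathcal U_A$ for all pencils of size $m$. An $m$-null measure does so for all pencils with anti-Hermitian linear part, since then $\|\mathcal U_A\|\le e^{T\|A(0)\|}$.

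By Duhamel's formula, if $A=\begin{pmatrix}A_1&B\\0&A_2\end{pmatrix}$, then the upper right block of $\mathcal U_A^{0,t}$ is
$$\int_0^t\mathcal U_{A_1}^{0,s}\,B(v(s))\,\mathcal U_{A_2}^{s,t}\,ds.\tag{1}$$

**Lemma A.1** (Switching). *Let $\Lambda$ be $m$-null, and let $\lambda,\lambda_1,\dots,\lambda_m$ be real linear forms on $\mathbb R^d$.*

1. *For $0=s_0<\dots<s_m=T$, $\Lambda$ annihilates $\exp\big(i\sum_k\int_{s_{k-1}}^{s_k}\lambda_k(v(s))\,ds\big)$.*
2. *If $m\ge2$, then $\Lambda$ annihilates $e^{i\delta_1\lambda(v_1)}\,\mathcal U_{A'}^{t_1,T}$ for every anti-Hermitian pencil $A'$ of size $m-1$.*

*Proof.* Take $A$ with diagonal entries $i(\eta_k+\lambda_k)$, where $\eta_k\in\mathbb R$, and ones on the superdiagonal. By (1), $(\mathcal U_A)_{1m}$ is the integral over $s_1<\dots<s_{m-1}$ of the function in part 1, multiplied by $e^{i\sum\eta_k(s_k-s_{k-1})}$. Apply $\Lambda$, and use Fourier uniqueness in $\eta$ and continuity in the $s_k$. Part 2 follows in the same way, with $A_1=i(\eta+\lambda)$, $A_2=A'$ and $B$ any constant row. ∎

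### A.2 Averaging

**Lemma A.2.** *Let $\Omega$ be real and diagonal. Let $K^\Omega$ be obtained from a matrix $K$ by setting to zero the entries $K_{kl}$ with $\Omega_{kk}\ne\Omega_{ll}$. For fixed $\delta>0$, as $\eta\to+\infty$,*
$$e^{\delta(i\eta\Omega+K)}=e^{i\delta\eta\Omega}e^{\delta K^\Omega}+O(1/\eta),$$
*uniformly for bounded $K$.*

*Proof.* Choose $S$, linear in $K$, with $i[\Omega,S]=K-K^\Omega$. Then $e^{S/\eta}(i\eta\Omega+K)e^{-S/\eta}=i\eta\Omega+K^\Omega+O(1/\eta)$. Conclude by Duhamel's formula and the bound $\|e^{s(i\eta\Omega+K)}\|\le e^{s\|K\|}$. ∎

We also use that a *trigonometric sum* $\sum_lc_le^{i\omega_l\eta}$, with finitely many distinct real $\omega_l$, tends to zero as $\eta\to+\infty$ only if every $c_l$ vanishes.

### A.3 Proof of Proposition 3.3

The Amitsur–Levitzki theorem [1] states that
$$\sum_{\sigma\in S_{2m}}\operatorname{sgn}(\sigma)\,Z_{\sigma(1)}\cdots Z_{\sigma(2m)}=0\qquad\text{for all }Z_1,\dots,Z_{2m}\in\mathbb C^{m\times m}.$$
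Fix distinct $w_1,\dots,w_{2m}\in\mathbb R^d$, and consider the velocity sequences $(w_{\sigma(1)},\dots,w_{\sigma(2m)},0,\dots,0)$. Let $\mathbf X$ be uniform on those with $\sigma$ even, and $\mathbf Y$ on those with $\sigma$ odd. The identity with $Z_j=e^{(T/N)A(w_j)}$ shows that their PCFs of order $m$ agree. ∎

## B The optimal order

Theorem 3.2 rests on the following algebraic statement.

**Proposition B.1.** *On any grid with $N<2m$ intervals, the only $m$-null jet is zero.*

### B.1 Quadratic terms from affine pencils

**Lemma B.2** (Transfer). *Let $m=r+r'$ and $1\le k<N$. Assume that zero is the only $r'$-null jet for the grid $t_k<\dots<t_N$. Let $A$ be a pencil of size $r$, and let $B:\mathbb R^d\to\mathbb C^{r\times r'}$ and $C:\mathbb R^d\to\mathbb C^{r'\times r}$ be linear. Then every $m$-null jet $\Lambda$ annihilates*
$$\mathcal U^{0,t_k}_{A+BC}\;B(v_k-v_{k+1})\;f(v_{k+1},\dots,v_N)$$
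*for every power series $f$.*

*Proof.* For a pencil $A'$ of size $r'$, put
$$\mathbb A_\eta=i\eta\begin{pmatrix}I&B\\0&0\end{pmatrix}+\begin{pmatrix}A&0\\C&A'\end{pmatrix},\qquad R=\begin{pmatrix}I&B\\0&I\end{pmatrix}.$$
Then $\mathbb A_\eta$ is a pencil, and
$$R\,\mathbb A_\eta R^{-1}=i\eta\begin{pmatrix}I&0\\0&0\end{pmatrix}+\begin{pmatrix}A+BC&*\\C&A'-CB\end{pmatrix},$$
where $*$ does not depend on $\eta$. Apply Lemma A.2 to each factor of $\mathcal U_{\mathbb A_\eta}$, and note that $R(v)R(v')^{-1}=R(v-v')$. With $v_0=v_{N+1}=0$, the upper right block of $\mathcal U_{\mathbb A_\eta}$ is
$$\sum_{l=0}^Ne^{i\eta t_l}\;\mathcal U^{0,t_l}_{A+BC}\;B(v_l-v_{l+1})\;\mathcal U^{t_l,T}_{A'-CB}+O(1/\eta).$$
The error is locally uniform for complex $\mathbf v$, so we may apply $\Lambda$. The resulting trigonometric sum tends to zero, and its term $l=k$ gives
$$\Lambda(FG)=0,\qquad F=\mathcal U^{0,t_k}_{A+BC}\,B(v_k-v_{k+1}),\qquad G=\mathcal U^{t_k,T}_{A'-CB}.$$

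Replace $C$ by $\epsilon C$, and expand $F=\sum\epsilon^nF_n$ and $G=\sum\epsilon^nG_n$. We show by induction on $n$ that $\Lambda(F_nf)=0$ for all $f(v_{k+1},\dots,v_N)$.

By the induction hypothesis, the coefficient of $\epsilon^n$ in $\Lambda(FG)=0$ reduces to $\Lambda(F_n\,\mathcal U_{A'}^{t_k,T})=0$. Fix a row $a$, and define jets $\Lambda_b(f)=\Lambda((F_n)_{ab}f)$, which do not depend on $A'$. Replacing $A'$ by $gA'g^{-1}$ gives
$$\sum_be_b^\top g\,\Lambda_b\big(\mathcal U_{A'}^{t_k,T}\big)=0$$
for all invertible $g$, hence for all $g$. Taking matrix units for $g$ shows that each $\Lambda_b$ is $r'$-null, so $\Lambda_b=0$. ∎

For two adjacent velocities, introduce
$$\bar v_j=\frac{\delta_jv_j+\delta_{j+1}v_{j+1}}{\delta_j+\delta_{j+1}},\qquad D_j=v_j-v_{j+1}.$$
For complex linear forms $\lambda,b,c$, let $\mathcal E_j(\lambda,b,c)$ be the exponential of
$$\sum_{l=j}^{j+1}\delta_l(\lambda+bc)(v_l)=(\delta_j+\delta_{j+1})(\lambda+bc)(\bar v_j)+\frac{\delta_j\delta_{j+1}}{\delta_j+\delta_{j+1}}\,b(D_j)c(D_j).$$

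**Lemma B.3** (Pairs). *Let $\Lambda$ be a jet, $g$ a power series, and $f(\bar v_j,D_j)$ a polynomial even in $D_j$.*

1. *If $\Lambda(g\,\mathcal E_j(\lambda,b,c))=0$ for all $\lambda,b,c$, then $\Lambda(gf)=0$.*
2. *If $\Lambda(g\,\mathcal E_j(\lambda,b,c)\,b(D_{j+1}))=0$ for all $\lambda,b,c$, then $\Lambda(gf\,\ell(D_{j+1}))=0$ for every linear form $\ell$.*

*Proof.* Differentiating in $\lambda$ lets us multiply by any power series in $\bar v_j$, and so cancel the factor that depends on $\bar v_j$. Expanding in $c$, we may then replace $\mathcal E_j$ by $h(\bar v_j)\,b(D_j)^nc(D_j)^n$, for any polynomial $h$ and any $n\ge0$. The powers $b(D_j)^{2n}$ span the even polynomials in $D_j$, which proves part 1.

For part 2, consider $b(D_j)^nc(D_j)^nb(D_{j+1})$. Its derivatives in $b$ and in $c$, in the direction $\ell$ and evaluated at $c=b$, differ by $b(D_j)^{2n}\ell(D_{j+1})$. ∎

### B.2 Proof of Proposition B.1

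We use induction on $N$, over all grids and all $m>N/2$. Let $\Lambda$ be an $m$-null jet.

If $N=1$, then $\Lambda$ annihilates all exponentials and is zero. If $2\le N\le2m-2$, Lemma A.1(2) shows that $f\mapsto\Lambda(e^{i\delta_1\lambda(v_1)}f)$ is $(m-1)$-null on the last $N-1$ intervals. By induction it vanishes for every $\lambda$, so $\Lambda=0$. We may therefore assume $N=2m-1\ge3$.

Below, "even in $D_1$" refers to the coordinates $(\bar v_1,D_1,v_3,\dots,v_N)$. In these coordinates,
$$D_2=u-\alpha D_1,\qquad u=\bar v_1-v_3,\qquad\alpha=\frac{\delta_1}{\delta_1+\delta_2}>0.\tag{2}$$

*Step 1: the first pair.* Apply Lemma B.2 with $r=1$, $k=2$, $A=\lambda$, $B=(b,0,\dots,0)$ and $C=(c,0,\dots,0)^\top$. Its hypothesis holds by induction. Lemma B.3(2) gives
$$\Lambda\big(\ell(D_2)f\big)=0\quad\text{for all linear forms }\ell\text{ and all polynomials }f\text{ even in }D_1.\tag{3}$$

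*Step 2: the case $m\ge4$.* Apply Lemma B.2 with $r=2$, $r'=m-2\ge2$ and $k=4$. Let $B$ and $C$ vanish apart from diagonal entries $b_1,b_2$ and $c_1,c_2$, and let
$$A=\begin{pmatrix}i\eta+\lambda_1&\gamma\\0&\lambda_2\end{pmatrix},$$
with $\gamma$ any affine function. Express the $(1,2)$ entry by (1), use Fourier uniqueness in $\eta$, and let $s\downarrow t_2$. This shows that $\Lambda$ annihilates
$$\mathcal E_1(\lambda_1,b_1,c_1)\;\gamma(v_3)\;\mathcal E_3(\lambda_2,b_2,c_2)\;b_2(D_4)\;f(v_5,\dots,v_N).$$
By both parts of Lemma B.3, it annihilates $\ell(D_4)\gamma(v_3)f$ for every polynomial $f(\bar v_1,D_1,\bar v_3,D_3,v_5,\dots,v_N)$ that is even in $D_1$ and even in $D_3$.

Now $v_3-\bar v_3$ is a nonzero multiple of $D_3$, and every odd polynomial is a sum of linear forms times even polynomials. Since $\gamma$ is arbitrary, $\Lambda(\ell(D_4)f)=0$ for every $f$ even in $D_1$. For such $f$ and any linear form $\ell'$, (2) and (3) give
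$$\alpha\,\Lambda\big(\ell(D_4)\ell'(D_1)f\big)=\Lambda\big(\ell(D_4)\ell'(u)f\big)-\Lambda\big(\ell(D_4)\ell'(D_2)f\big)=0.$$
So $\Lambda$ annihilates the ideal generated by the coordinates of $D_4$. Hence $\Lambda(f)=\Lambda'(f|_{v_4=v_5})$ for a jet $\Lambda'$. This jet is $m$-null for the grid with $t_4$ removed, so it is zero by induction.

*Step 3: the cases $m=2,3$.* Let $\mathcal I$ be the ideal generated by the $2\times2$ minors of the $d\times2$ matrices $(D_{2k-1},D_{2k})$, for $1\le k\le m-1$. When $d=1$ this is the zero ideal. We claim that $\Lambda(\mathcal I)=0$.

A minor of $(D_1,D_2)$ times a polynomial odd in $D_1$ is a sum of terms covered by (3). By (2), that minor also equals $\alpha^{-1}$ times the corresponding minor of $(u,D_2)$, so (3) covers even multipliers too. For $m=3$, transposing $\mathcal U_A$ reverses the grid, and the same argument then treats $(D_3,D_4)$. This proves the claim.

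Consider the polynomial $\phi(\xi)=\Lambda\big(e^{\sum_j\delta_j\xi_j\cdot v_j}\big)$ on $(\mathbb C^d)^N$. Lemma A.1(1), with $s_k\in(t_{2k-1},t_{2k})$, shows that $\phi$ vanishes when
$$\xi_{2k}=\theta_k\xi_{2k-1}+(1-\theta_k)\xi_{2k+1}\qquad(1\le k\le m-1).$$
This holds first for imaginary $\xi$ and $\theta_k\in(0,1)$, and then for all complex values because $\phi$ is a polynomial.

The $2\times2$ minors of a matrix of indeterminates generate a prime ideal [2]. Over $\mathbb C$, a sum of prime ideals in disjoint sets of variables is prime. So $\mathcal I$ is prime. The points above contain a nonempty Zariski open subset of its zero set, namely the part where $\xi_{2k-1}\ne\xi_{2k+1}$ for all $k$. The Nullstellensatz gives $\phi\in\mathcal I$.

Since $\mathcal I$ has real generators, the polynomial $\bar\phi$ with conjugated coefficients also lies in $\mathcal I$. Summing over multi-indices $\nu=(\nu_1,\dots,\nu_N)\in(\mathbb N^d)^N$, we obtain
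$$0=\Lambda(\bar\phi)=\sum_\nu\frac{\prod_j\delta_j^{|\nu_j|}}{\nu!}\,|\Lambda(\mathbf v^\nu)|^2 .$$
Therefore $\Lambda=0$. ∎

### B.3 Proof of Theorem 3.2

If $m=1$, then $N=1$ and the statement is classical. For $m\ge2$, Lemma A.1(1) at order two shows that $\mathbf X$ and $\mathbf Y$ have the same marginal at each time. So $\mathbf Y$ has finite moments of order $k$.

Let $A$ be anti-Hermitian and $n\le k$. By Duhamel's formula, the $n$-th derivative of $\epsilon\mapsto\mathcal U_A(\epsilon\mathbf v)$ on $\mathbb R$ is bounded in norm by $(\sum_j\delta_j\|A(v_j)-A(0)\|)^n$. We may thus differentiate $\mathbb E\,\mathcal U_A(\epsilon\mathbf X)=\mathbb E\,\mathcal U_A(\epsilon\mathbf Y)$ under the expectation $n$ times at $\epsilon=0$.

It follows that the jet $f\mapsto\mathbb Ef_n(\mathbf X)-\mathbb Ef_n(\mathbf Y)$ is $m$-null, where $f_n$ is the homogeneous part of $f$ of degree $n$. It vanishes by Proposition B.1. ∎

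## C Laws without moments

We prove Theorem 3.1. Suppose that $\mu=\mathbb P_{\mathbf X}-\mathbb P_{\mathbf Y}$ is $m$-null. If $m\ge N$, Lemma A.1(1) at order $N$, with $s_k=t_k$, says that the Fourier transform of $\mu$ vanishes. We may therefore assume
$$N\ge2,\qquad n=\lfloor N/2\rfloor+2,\qquad m=n+3.$$
Then $n\ge3$ and $N\le2n-3$.

Call a bounded function *null* if its $\mu$-integral is zero. Bounded pointwise limits of null functions are null. The limit in Lemma B.2 is unbounded in $\mathbf v$, so we need a different construction.

By Fubini's theorem, there is a real linear form $y$ on $\mathbb R^d$ such that, writing $y_j=y(v_j)$,
$$y_j=y_{j+1}\ \Longrightarrow\ v_j=v_{j+1}\qquad\text{for all }j<N\text{ and }|\mu|\text{-almost every }\mathbf v.\tag{4}$$
Put $\zeta=(y-i)/(y+i)$ and $\zeta_j=\zeta(v_j)$, with $\zeta_0=\zeta_{N+1}=1$, and let $\kappa_j=\zeta_j\bar\zeta_{j+1}-1$. For $1\le j<N$, we have $\kappa_j\neq0$ exactly when $y_j\ne y_{j+1}$. For a matrix function $H$ and a constant matrix $P$, define
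$$\mathcal V(H,P)=(I+\kappa_0P)\prod_{j=1}^N\Big[e^{i\delta_jH(v_j)}(I+\kappa_jP)\Big].$$

### C.1 Jumps at the grid points

**Lemma C.1.** *For every Hermitian pencil $H$ of size $n+1$ and every unit vector $p\in\mathbb C^{n+1}$, the function $\mathcal V(H,pp^*)$ is null.*

*Proof.* Let $g=\zeta-1$ and $R=I+gpp^*$. Then $R$ is unitary and $\mathcal V(H,pp^*)=\mathcal U_{iR^*HR}$. The function $1/g=(iy-1)/2$ is affine and never zero. Define
$$Z=\begin{pmatrix}Hp&p\end{pmatrix},\qquad J=\begin{pmatrix}p^*Hp&-1/\bar g\\-1/g&0\end{pmatrix},\qquad\mathbb H_L=\begin{pmatrix}H&LZ\\LZ^*&L^2J\end{pmatrix}.$$
For real $L$, $\mathbb H_L$ is a Hermitian pencil of size $n+3$. Direct computation gives
$$J^{-1}=-\begin{pmatrix}0&g\\\bar g&|g|^2p^*Hp\end{pmatrix},\qquad H-ZJ^{-1}Z^*=R^*HR.$$

Fix $v$ and put $\iota_L=\begin{pmatrix}I\\-L^{-1}J^{-1}Z^*\end{pmatrix}$. As $L\to\infty$, we have $\mathbb H_L\iota_L=\iota_LR^*HR+O(1/L)$. By Duhamel's formula and unitarity, $e^{i\delta\mathbb H_L}\iota_\infty\to\iota_\infty e^{i\delta R^*HR}$. Hence the upper left block of $\mathcal U_{i\mathbb H_L}$ converges pointwise and boundedly to $\mathcal V(H,pp^*)$. ∎

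### C.2 Independent quadratic terms

Give each index $k\in\{1,\dots,n\}$ the *colour* $h_k\in\{1,2,3\}$ congruent to $k$ modulo 3. Let $r_c\ge1$ be the number of indices of colour $c$. Put $\Theta=\exp(-\sum_j\delta_jy_j^2)$.

**Lemma C.2.** *Let $K$ be a Hermitian pencil of size $n$ with $K_{kl}=0$ whenever $h_k\neq h_l$. For all real linear forms $\rho_1,\dots,\rho_n$ and all $u,w\in\mathbb C^n$, the function*
$$\Theta\cdot\mathcal V\big(K+y\operatorname{diag}(\rho_1,\dots,\rho_n),\,uw^\top\big)$$
*is null.*

*Proof.* Add an index $0$ with $h_0=0$, and put $\Omega=\operatorname{diag}(h_0,\dots,h_n)$. Extend $K$ to $\tilde K=\vartheta\oplus K$ with $\vartheta\in\mathbb R$. Given complex linear forms $z_1,\dots,z_n$, let $G$ be the Hermitian tridiagonal pencil with zero diagonal and $G_{k,k-1}=|h_k-h_{k-1}|^{1/2}z_k$.

*Step 1: averaging.* We apply Lemma C.1 to $H=L^2\Omega+LG+\tilde K$. Let $S_{kl}=G_{kl}/(h_k-h_l)$ for $|k-l|=1$, and $S_{kl}=0$ otherwise. Then $[\Omega,S]=G$, so for fixed $v$,
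$$e^{S/L}He^{-S/L}=L^2\Omega+\tilde K+\tfrac12[S,G]+O(1/L).$$
The nonzero off-diagonal entries of $[S,G]$ have $|k-l|=2$, and hence $h_k\ne h_l$. The diagonal entries of $\frac12[S,G]$ are
$$V_k=\sigma_k|z_k|^2-\sigma_{k+1}|z_{k+1}|^2,\qquad\sigma_k=\operatorname{sgn}(h_k-h_{k-1}),\tag{5}$$
where the terms with $z_0$ and $z_{n+1}$ are omitted. By Lemma A.2 with $\eta=L^2$ and dominated convergence,
$$\int\mathcal V\big(\eta\Omega+\tilde K+\operatorname{diag}(V_0,\dots,V_n),\,pp^*\big)\,d\mu\longrightarrow0\qquad(\eta\to+\infty).$$
Since $\Omega$ commutes with $\tilde K$, this integral is a trigonometric sum in $\eta$. It therefore vanishes identically, and we set $\eta=0$.

*Step 2: removing the index $0$.* The integral is also a trigonometric sum in $\vartheta$. Its constant term is obtained by replacing the $(0,0)$ entry of every exponential by zero. Write $p=(p_0,q)$. The lower right block of the constant term shows that
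$$\mathcal V\big(K+\operatorname{diag}(V_1,\dots,V_n),\,qq^*\big)$$
is null whenever $|q|\le1$. Its integral is a polynomial in $(q,\bar q)$, so $qq^*$ may be replaced by any $uw^\top$.

*Step 3: choosing the forms.* Take $z_k=(a+i\sqrt{c_k})\,y+\beta_k/a$, with $a,c_k>0$ and real linear forms $\beta_k$. Then
$$|z_k|^2=(a^2+c_k)y^2+2y\beta_k+a^{-2}\beta_k^2.$$
The linear system (5), for $1\le k\le n$, is triangular and invertible. A suitable choice of the $\beta_k$ therefore gives
$$V_k=\tau_ky^2+y\rho_k+a^{-2}Q_k.$$
Here the real quadratic forms $Q_k$ do not depend on $a$ or on the $c_k$. For fixed $a$, the vector $\tau$ ranges over a nonempty open subset of $\mathbb R^n$.

The exponentials are contractions whenever all $\operatorname{Im}\tau_k\ge0$. On that set the integral is continuous, and it is holomorphic in each $\tau_k$ in the open upper half-plane. Schwarz reflection, applied one variable at a time, shows that it vanishes on the whole set. Put $\tau_k=i$ for all $k$, which produces the factor $\Theta$, and let $a\to\infty$. ∎

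### C.3 Recovering the velocities

An *admissible partition* $\Pi$ cuts $\{1,\dots,N\}$ into at most three consecutive groups, and cuts the $c$-th group into at most $r_c$ consecutive nonempty blocks. The last block of each group is called *terminal*. Every other block must have one or two elements.

List the blocks as $B_1,\dots,B_l$, and put
$$j_k=\max B_k,\qquad\mathcal T=\{k<l:B_k\text{ is terminal}\},\qquad\Sigma=\Big(\sum_{j\in B_k}\delta_jv_j,\ \sum_{j\in B_k}\delta_jy_jv_j\Big)_{k\le l}.$$

**Lemma C.3.** *For every set $\mathcal J$ of indices of non-terminal blocks and every bounded Borel function $F$, the function*
$$\Theta\,\prod_{k\in\mathcal T}\kappa_{j_k}\prod_{k\in\mathcal J}y_{j_k}\;F(\Sigma)$$
*is null.*

*Proof.* Assign distinct indices of colour $c$ to the blocks of the $c$-th group, and relabel so that $B_k$ has index $k$. Let $\chi_k=y$ for $k\in\mathcal J$, and $\chi_k=1$ otherwise. In Lemma C.2, take
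$$K=\operatorname{diag}(\eta_k+\lambda_k)+\sum_{B_k\text{ non-terminal}}\chi_k\,(\epsilon_kE_{k,k+1}+\bar\epsilon_kE_{k+1,k}),$$
where the $\eta_k$ are real numbers, the $\lambda_k$ are real linear forms, and the $E_{kk'}$ are matrix units. Let $u$ be supported on $\mathcal T$ and $w$ on $\mathcal T+1$.

From the $(1,l)$ entry, extract the coefficient of $\prod\epsilon_k\prod_{k\in\mathcal T}u_kw_{k+1}$. This commutes with integration, because $\Theta\exp(C\sum|y_j|)$ is bounded for every $C$.

The coefficient is a sum over walks from $1$ to $l$. Such a walk uses the step $k\to k+1$ once for each non-terminal $B_k$. Its other steps occur at grid points and form a bijection from $\mathcal T$ to $\mathcal T+1$. If $\mathcal T=\{k<k'\}$, the crossed bijection is impossible: the walk would go from $1$ to $k$, jump to $k'+1$, and never visit $k'$. So the only walk is $1\to2\to\dots\to l$.

Up to a power of $i$, the coefficient is therefore
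$$\Theta\int\prod_{k\in\mathcal J}y(v(s_k))\,\exp\Big(i\sum_{k=1}^l\int_{s_{k-1}}^{s_k}(\eta_k+\lambda_k+y\rho_k)(v(s))\,ds\Big).$$
The outer integral is over $0=s_0\le s_1<\dots<s_{l-1}\le s_l=T$. It uses Lebesgue measure in $s_k$ for $k\notin\mathcal T$, and the measure with mass $\kappa_j$ at each $t_j$ for $k\in\mathcal T$.

After integration against $\mu$, this is the Fourier transform in $\eta$ of a finite measure in the variables $s_k$. That measure must vanish. Its density on the set $\{s_k=t_{j_k}\text{ for }k\in\mathcal T\}$ is piecewise continuous, so we may let $s_k\uparrow t_{j_k}$ for the remaining $k$. This proves the lemma when $F$ is a complex exponential. Fourier uniqueness in $(\lambda,\rho)$ gives all bounded Borel $F$. ∎

*Proof of Theorem 3.1.* Let $C_\Pi$ be the set of $\mathbf v$ for which $y_j$ is constant on each terminal block. Let $C'_\Pi\subset C_\Pi$ be the subset where also $y_{j_k}\ne y_{j_k+1}$ for all $k\in\mathcal T$. We first show that $|\mu|(C'_\Pi)=0$.

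The statistic $\Sigma$ determines the $\delta$-weighted mean and variance of $y_j$ on each block, so it determines membership of $C_\Pi$. On a block $\{j,j+1\}$, it determines $\bar v_j$ and $y(D_j)D_j$, in the notation of Appendix B. For each non-terminal block $B_k=\{j,j+1\}$, put
$$\varsigma_k=\operatorname{sgn}\big(y_{j+1}-y(\bar v_j)\big)=-\operatorname{sgn}y(D_j).$$
By (4), almost everywhere on $C_\Pi$ the sequence $\mathbf v$ is a Borel function of $\Sigma$ and these signs.

Both $y(\bar v_j)$ and $|y_{j+1}-y(\bar v_j)|$ are functions of $\Sigma$. For $F$ with bounded support, Lemma C.3 therefore remains true with each factor $y_{j_k}$ of a two-element block replaced by
$$\frac{y_{j+1}-y(\bar v_j)}{\epsilon+|y_{j+1}-y(\bar v_j)|}.$$
By dominated convergence, it also holds with the factors $\varsigma_k$ and any bounded $F$.

Since $\varsigma_k^2$ is a function of $\Sigma$, the products $F(\Sigma)\prod_{k\in\mathcal J}\varsigma_k$ span all bounded Borel functions of $(\Sigma,\varsigma)$. Hence the measure $\mathbf 1_{C_\Pi}\,\Theta\prod_{k\in\mathcal T}\kappa_{j_k}\cdot\mu$ is zero. Its weight does not vanish on $C'_\Pi$, so $|\mu|(C'_\Pi)=0$.

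It remains to show that the finitely many sets $C'_\Pi$ cover $(\mathbb R^d)^N$. Given $\mathbf v$, build the groups from the left. Suppose $N'\ge1$ indices remain when group $c$ begins. Cut the first $\min\{2r_c-2,\,N'-1\}$ of them into at most $r_c-1$ blocks of size one or two. As terminal block, take the maximal following run on which $y_j$ is constant.

Each group either exhausts the indices or uses at least $2r_c-1$ of them. Since $\sum_c(2r_c-1)=2n-3\ge N$, three groups suffice. Maximality of the runs gives $\mathbf v\in C'_\Pi$. Thus $\mu=0$. ∎

## D Convergence in law

Write an anti-Hermitian pencil as $A=A_0+A_1$, with $A_0$ constant and $A_1$ linear. Let $\Gamma$ be the standard Gaussian measure on $\mathfrak u(m)^{d+1}$, and put
$$\psi(\mathbf v)=\int\|\mathcal U_A(\mathbf v)-e^{TA_0}\|_{\rm HS}^2\,d\Gamma(A).$$
This function is bounded and continuous, and $\psi(0)=0$. The next lemma replaces the truncation inequality in the classical proof of Lévy's continuity theorem.

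**Lemma D.1.** *If $m\ge2$, then $c_0=\inf_{|\mathbf v|\ge1}\psi(\mathbf v)>0$.*

*Proof.* Suppose that $|\mathbf v^n|\ge1$ and $\psi(\mathbf v^n)\to0$. Along a subsequence, for almost every $A_1$ we have $\mathcal U_{A_0+A_1}(\mathbf v^n)\to e^{TA_0}$ for almost every $A_0\in\mathfrak u(m)$. Fix such an $A_1$.

These functions of $A_0$ are entire and bounded by $e^{T\|A_0\|}$. By Montel's theorem they converge locally uniformly on $\mathbb C^{m\times m}$, together with their derivatives. Put $W_s^n=\mathcal U_{A_1}^{0,s}(\mathbf v^n)$. The value and first derivative at $A_0=0$ give
$$W_T^n\to I,\qquad\int_0^T\operatorname{Ad}(W_s^n)\,ds\to T\cdot\mathrm{Id}.$$
Each $\operatorname{Ad}(W^n_s)$ is unitary on $\mathbb C^{m\times m}$, so $\int_0^T\|\operatorname{Ad}(W_s^n)-\mathrm{Id}\|_{\rm HS}^2\,ds\to0$. In particular, the average of $\operatorname{Ad}(W_s^n)$ over $[t_{j-1},t_j]$ tends to $\mathrm{Id}$.

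The singular values of this average are $|\sin(\delta_j\omega/2)/(\delta_j\omega/2)|$, where $i\omega$ runs through the eigenvalues of the anti-Hermitian operator $\operatorname{ad}A_1(v_j^n)$. Hence $\operatorname{ad}A_1(v_j^n)\to0$ for every $j$.

The maps $A_1$ with this last property form a linear subspace of full measure, so every $A_1$ has it. Take $A_1(v)=\ell(v)E$, with $\ell$ any real linear form and $E\in\mathfrak u(m)$ non-scalar. This gives $\mathbf v^n\to0$, a contradiction. ∎

*Proof of Theorem 3.4.* Convergence in law gives pointwise convergence of the PCFs, and dominated convergence then gives $\mathrm{PCFD}_{\mathcal M}(\mathbf X_n,\mathbf X)\to0$.

Conversely, suppose that $\mathrm{PCFD}_{\mathcal M}(\mathbf X_n,\mathbf X)\to0$. Then $\mathbf\Phi^{(m)}_{\mathbf X_n}\to\mathbf\Phi^{(m)}_{\mathbf X}$ in measure, for every absolutely continuous probability measure on $\mathfrak u(m)^{d+1}$. For each $\epsilon>0$,
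$$\mathbb E\psi(\epsilon\mathbf X_n)=\int\Big(2m-2\operatorname{Re}\operatorname{tr}\big[\mathbf\Phi^{(m)}_{\mathbf X_n}(A_0+\epsilon A_1)\,e^{-TA_0}\big]\Big)\,d\Gamma\longrightarrow\mathbb E\psi(\epsilon\mathbf X).$$
By Lemma D.1,
$$\limsup_n\mathbb P(|\mathbf X_n|\ge1/\epsilon)\le c_0^{-1}\,\mathbb E\psi(\epsilon\mathbf X),$$
and the right side tends to zero with $\epsilon$. The sequence is therefore tight.

The PCF of any subsequential limit equals $\mathbf\Phi^{(m)}_{\mathbf X}$ almost everywhere, hence everywhere by continuity. By Theorem 3.1 or Theorem 3.2, that limit is the law of $\mathbf X$. ∎
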